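# On the limits of $L_1$-norm multi-class support vector machines: minimax rates and statistical query bounds

Claude

*Autonomous unpublished manuscript*

## Summary

Wang and Shen (2007) bounded the generalization error of the $L_1$-norm multi-class support vector machine (L1MSVM) by $(n^{-1}\log p)^{\alpha/(2r)}$ times a logarithmic factor. Their bound assumes that the linear minimizer of the hinge risk has bounded $L_1$-norm, that the hinge risk grows around it with exponent $r$, and that the misclassification risk varies with exponent $\alpha$. This article asks how far the bound can be improved in the worst case, for a fixed number of classes, constants free of $p$, and $n^{1+\zeta}\le p\le e^n$.

For $r\ge2$, the bound without its logarithmic factor is the exact rate of L1MSVM. If the hinge minimizer gives the Bayes rule, the minimax rate is obtained by replacing $r$ with $\min(r,1+\alpha)$, or with $\min(r,1+\alpha/2)$ under bounded label noise. Thus rates faster than $n^{-1}$ can be minimax optimal, while beyond a threshold a nonconvex method has a strictly better exponent. No algorithm using polynomially many statistical queries, answered to sampling accuracy, achieves this gain. For $1\le r<2$ and polynomially growing $p$, the first minimax formula holds up to logarithmic factors.

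**Key words:** Conversion exponent, High dimension, Minimax lower bound, Statistical queries, Super-fast rates.

## 1. Introduction

Wang and Shen (2007) analyzed L1MSVM in two steps. They bounded its excess hinge risk, and then converted this bound into one for the misclassification error by raising it to a power $\alpha/r$. As the power can be arbitrarily large, the rate can be arbitrarily fast. A sharp bound for the hinge risk would not show that this rate is optimal. The conversion might be wasteful, and a good classifier need not have small hinge risk at all.

Later work has refined the upper bounds. Shen and Wang (2007) treated general margin losses. Van de Geer (2008) and Peng, Wang and Wu (2016) obtained faster estimation under sparsity and eigenvalue conditions. Lower bounds are known for other models, c.f., Abramovich and Grinshtein (2019) and García and Petersen (2025), but their rates are no faster than $n^{-1}$. Audibert and Tsybakov (2007) obtained super-fast upper bounds for plug-in rules, with lower bounds in a slower range. On the computational side, Ben-David et al. (2012) proved a worst-case optimality of the hinge loss among convex losses. Diakonikolas et al. (2022a, 2022b) proved statistical query hardness for halfspaces under bounded noise. To our knowledge, neither the minimax rate nor the statistical query rate is known under the assumptions of Wang and Shen.

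Our theory rests on separating two sources of information. Observations near the margin locate the minimizer of the hinge risk, and observations near the decision boundary determine the misclassification error. For $r\ge2$, L1MSVM uses the first source optimally, and it fails to be minimax exactly when the second is more informative. The second source, however, can be hidden from any polynomial number of statistical queries. For instance, with $r=2$, $\alpha=1$ and bounded noise, the minimax rate is $(n^{-1}\log p)^{1/3}$. L1MSVM and the best such query algorithm both have rate $(n^{-1}\log p)^{1/4}$.

Section 2 describes the methods to be compared. Section 3 states the results and the example behind them. Section 4 discusses their scope, and Section 5 gives the proofs.

## 2. Methodology

We observe $n$ independent copies of $(X,Y)\in[0,1]^p\times\{1,\dots,k\}$. Let $\mathcal F(p)$ consist of the vectors $\boldsymbol f=(f_1,\dots,f_k)$ with $f_c(x)=w_c^Tx+b_c$ and $\sum_cf_c=0$. Let $\mathcal F(p,s)$ be the subset with $\sum_c\|w_c\|_1\le s$. The classifier of $\boldsymbol f$ is $\arg\max_cf_c$, with ties given to the smallest index.

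### 2.1 L1MSVM

With the loss of Lee, Lin and Wahba (2004), L1MSVM at tuning value $s'$ is

$$\hat{\boldsymbol f}\in\arg\min_{\boldsymbol f\in\mathcal F(p,s')}\sum_{i=1}^nV(\boldsymbol f,X_i,Y_i),\qquad V(\boldsymbol f,x,y)=\sum_{c\ne y}[1+f_c(x)]_+.\tag{1}$$

### 2.2 A nonconvex competitor

Put $x^{(0)}=1$, let $\mathbf 1_c$ be the $c$th unit vector, and define

$$\mathcal D=\{\pm k^2(s+1)\,x^{(j)}(\mathbf 1_c-\mathbf 1_k):0\le j\le p,\ c<k\}.$$

The sieve classifier $\tilde{\boldsymbol f}_N$ minimizes the number of training errors over all averages of $N$ members of $\mathcal D$, with repetitions allowed.

### 2.3 Computational issues

A statistical query algorithm submits functions $\phi(x,y)\in[0,1]$, possibly adaptively and at random, and then outputs any classifier. At tolerance $\epsilon$, a query with mean $q$ may be answered by any number within $\max\{\epsilon^2,\epsilon\sqrt{q(1-q)}\}$ of $q$. This is the VSTAT oracle of Feldman et al. (2017). By Bernstein's inequality, $n$ observations estimate polynomially many (in $p$) prespecified means at a tolerance of order

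$$\tau=(n^{-1}\log p)^{1/2}.$$

## 3. Statistical learning theory

### 3.1 Framework

Let $\boldsymbol f^*$ minimize $EV$ over $\mathcal F(p)$. Write $e_V(\boldsymbol f)=EV(\boldsymbol f)-EV(\boldsymbol f^*)$ and $d(\boldsymbol f)^2=\sum_cE(f_c-f_c^*)^2$. For any classifier, linear or not, let $e$ be its misclassification probability minus that of $\boldsymbol f^*$.

**Assumption A:** $\boldsymbol f^*\in\mathcal F(p,s)$.

**Assumption B:** For every $\boldsymbol f\in\mathcal F(p)$,

$$e_V(\boldsymbol f)\ge K^{-1}\min\{d(\boldsymbol f),1\}^r,\qquad |e(\boldsymbol f)|\le Kd(\boldsymbol f)^\alpha.\tag{2}$$

These are Assumptions A and B1 of Wang and Shen (2007), with constants and neighborhoods independent of $p$. We consider three nested classes of distributions.

- $\mathcal P$ consists of those satisfying Assumptions A and B.
- $\mathcal P_0\subset\mathcal P$ requires that $\boldsymbol f^*$ give a Bayes rule.
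- $\mathcal P_1\subset\mathcal P_0$ requires bounded noise: almost surely, the largest conditional class probability exceeds the others by at least $1/10$.

The critical exponents are

$$r_0=1+\alpha,\qquad r_1=1+\alpha/2.$$

Throughout, we fix $k\ge2$, $r\ge1$, $0<\alpha<\infty$, $\zeta>0$, $\bar s\ge s\ge5k$, and $K\ge K_0(k,r,\alpha)$ for a sufficiently large $K_0$. Constants, including those implicit in $\asymp$, depend only on these quantities. We assume that $n$ is sufficiently large and $n^{1+\zeta}\le p\le e^n$.

The main case is $r\ge2$. It is the only possible case when each $f_c^*(X)$ has a bounded density, since shifting the intercepts by $t$ then changes the hinge risk by $O(t^2)$.

### 3.2 Preliminary result: Upper bounds

**Proposition 1** *(i) Any solution of (1) with $s'=s$ satisfies $\sup_{\mathcal P}E|e(\hat{\boldsymbol f})|\le C\tau^{\alpha/r}$.*

*(ii) For $\theta\in\{0,1\}$ and $N=\lceil\tau^{-2/r_\theta}\rceil$, $\sup_{\mathcal P_\theta}Ee(\tilde{\boldsymbol f}_N)\le C\tau^{\alpha/r_\theta}$.*

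Both parts use standard methods. Part (i) removes the factor $\log(1/\tau)$ from the rate of Wang and Shen by contraction, as in van de Geer (2008). Part (ii) combines Maurey's approximation (Pisier 1981) with the variance argument of Massart and Nédélec (2006). The contribution of this article lies in the matching lower bounds.

### 3.3 Main result I: Minimax rates

**Theorem 1** *For $r\ge2$ and $\theta\in\{0,1\}$,*

$$\inf_{\hat\Phi}\sup_{P\in\mathcal P_\theta}Ee(\hat\Phi)\asymp\tau^{\alpha/\min(r,r_\theta)},$$

*where the infimum is over all classifiers built from the sample. In particular, if $2\le r\le1+\alpha$, the minimax rate of $E|e|$ over $\mathcal P$ is $\tau^{\alpha/r}$.*

The nonseparable example of Wang and Shen has $r=2$ and any $\alpha\ge1$. For the class $\mathcal P_1$ with these exponents, the minimax rate is $(n^{-1}\log p)^{\alpha/4}$ if $\alpha\ge2$, and $(n^{-1}\log p)^{\alpha/(\alpha+2)}$ if $\alpha<2$. When $\alpha>4$ and $p$ grows polynomially, the upper and lower bounds therefore meet at a rate faster than $n^{-1}$.

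When $r<2$, mass must concentrate at the margin of $\boldsymbol f^*$, and one might hope to do better by locating this concentration. The next result shows that this cannot improve the power of $n$ over $\mathcal P_0$.

**Theorem 2** *For $1\le r<2$,*

$$\inf_{\hat\Phi}\sup_{P\in\mathcal P_0}Ee(\hat\Phi)\ge c\,(n\log^2n)^{-\alpha/(2\min(r,r_0))}.$$

*If $\log p=O(\log n)$, this matches Proposition 1 up to a power of $\log n$.*

### 3.4 Main result II: Rates of L1MSVM and of query algorithms

**Theorem 3** *Let $r\ge2$, and let $\mathcal G\subset[0,\bar s]$ be a nonrandom set of at most $p$ tuning values. For some $P\in\mathcal P_1$, with probability at least $1/2$, every solution of (1) at every $s'\in\mathcal G$ satisfies $e(\hat{\boldsymbol f})\ge c\tau^{\alpha/r}$.*

For $r\ge2$, the worst-case rate of L1MSVM is thus exactly $\tau^{\alpha/r}$ on each of the three classes, and oracle tuning over such a grid does not improve it. As $\tau\to0$, L1MSVM is minimax over $\mathcal P_\theta$ if and only if $r\le r_\theta$.

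**Theorem 4** *Let $r\ge2$, $0<\epsilon\le1$ and $1\le Q\le\epsilon^{-1/r}$. Suppose that $p$ is sufficiently large and $p\ge(Q/\epsilon^2)^{1+\zeta}$. For every algorithm making at most $p^Q$ queries of tolerance $\epsilon$, there are $P\in\mathcal P_1$ and valid answers for which*

$$e(\hat\Phi)\ge c\,(\epsilon^2/Q)^{\alpha/(2r)}$$

*with probability at least $1/2$. Conversely, $Cp\epsilon^{-2}\log p$ queries suffice to ensure $|e|\le C\epsilon^{\alpha/r}$ throughout $\mathcal P$.*

Taking $\epsilon=\tau\to0$ and $Q$ fixed shows that the best rate with polynomially many queries equals the rate of L1MSVM. At tolerance $n^{-1/2}$, improving on $n^{-\alpha/(2r)}$ by a power of $n$ requires $\exp(n^c)$ queries for some $c>0$.

### 3.5 A least favorable example

Use the coordinates $T=4X^{(1)}-2$ and $W=2(X^{(2)},\dots,X^{(p)})-1$, and code classes 1 and 2 as $+1$ and $-1$. To $\boldsymbol f$ we attach the scalar function

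$$f=(f_1-f_2)/k=\beta T+b+\langle v,W\rangle.$$

Conversely, the *lift* of a scalar $f$ is

$$\left(\tfrac k2(1+f)-1,\ \tfrac k2(1-f)-1,\ -1,\dots,-1\right).$$

The lift has $L_1$-norm $k(4|\beta|+2\|v\|_1)$, and its loss at $y=\pm1$ is $\frac k2[1-yf]_+$.

The following lemma hides a decision boundary from low-degree polynomials. The polynomial correction is due to Diakonikolas, Kane and Stewart (2017). Hiding a biased halfspace by moment matching under bounded noise follows Diakonikolas et al. (2022a).

**Lemma 1** *Let $D=\lceil2r\rceil$, and let $S$ be $m^{-1/2}$ times a sum of $m$ independent fair signs. There is a constant $t_0\ge3$ such that, for all large $m$, there are functions $\rho$ and $g$ with the following properties. Both vanish when $|x+t_0|\le1$. Elsewhere, $\rho(x)$ and $g(x)\operatorname{sign}(x+t_0)$ lie in $[3/4,5/4]$. Moreover,*

$$E(\rho(S)-1)S^j=E(g(S)-1)S^j=0,\qquad 0\le j\le D.\tag{3}$$

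Fix $0<a_0\le1/4$ with $(2a_0)^{r-1}\le1/16$. Put $\delta=a_0/\sqrt m$, $\lambda=1/\bar s$ and $\gamma=\lambda\delta$, with $m$ so large that $\delta t_0<1$.

We use a sparse prior of the kind familiar for $L_1$-balls, c.f., Raskutti, Wainwright and Yu (2011). Take $m$ disjoint groups of $M=\lfloor(p-1)/m\rfloor$ coordinates of $W$. Under the prior $\Pi$, the vector $u$ has one entry $a_0/m$ at an independent uniform position in each group, and is zero elsewhere.

The target is $f_u=T+\langle u,W\rangle$. Let $Z$ be uniform on $\{\pm1\}^{p-1}$ unless stated otherwise, and write $a=\langle u,Z\rangle=\delta S$. The distribution $P_u$ has four components.

1. *Margin component*, of mass $1/4$. Here $W=Z$, $Y$ is a fair sign, and $T=Y(1+\xi)$. The variable $\xi$ has density $(r-1)|2\xi|^{r-2}$ on $[-1/2,1/2]$, and $Z,Y,\xi$ are independent.

2. *Boundary component*, of mass $\pi$. Here $T=\gamma t_0$ and $W=\lambda Z$, so that $f_u=\gamma(t_0+S)$. Relative to the uniform law in $z$ and counting measure in $y$, the pair $(Z,Y)$ has density $\frac12\{\rho_\theta(S)+y\kappa g(S)/4\}$, where
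$$(\pi,\kappa,\rho_\theta)=\begin{cases}(2^{-8},\ \gamma^\alpha,\ 1),&\theta=0,\\(2^{-8}\gamma^\alpha,\ 1,\ \rho),&\theta=1.\end{cases}$$

3. *Tie-breaking component*, of mass $2^{-8}\lambda^\alpha$. Here $Y=1$, $T=\lambda$, and $W$ is uniform on $[-\lambda,\lambda]^{p-1}$.

4. *Balancing component*, of the remaining mass $\pi'\ge1/2$. Here $W=Z$, and $T=\pm2$ is fair and independent of $Z$. The label is $\operatorname{sign}T$, flipped with probability $2q_\pm(Z)/\pi'$ when $T=\pm2$.

The flips are chosen to make $f_u$ stationary for the hinge risk. Set $q_\pm=\Gamma_1/4\pm\Gamma_0/2$, where

$$\Gamma_0=-\tfrac18\operatorname{sign}(a)|2a|^{r-1}+B_0,\qquad\Gamma_1=\tfrac18-\tfrac{r-1}{16r}(1-|2a|^r)+B_1,\tag{4}$$

and $(B_0,B_1)=2^{-8}\lambda^\alpha(1,\lambda)+\frac14\pi\kappa(1,\gamma t_0)$. Since $|B_0|,|B_1|\le2^{-7}$, we have $1/200\le q_\pm\le1/16$. The flip probabilities therefore lie in $[1/100,1/4]$.

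**Lemma 2** *For $r\ge2$, $P_u\in\mathcal P_\theta$, and $\boldsymbol f^*$ is the lift of $f_u$.*

Per observation, the balancing and boundary components carry information of order $\delta^{2r-2}$ and $\delta^{2r_\theta-2}$ about $u$. Accurate classification needs a total of order $\delta^{-2}\log p$, which explains Theorem 1. By (3), the boundary information is absent from low-order moments, which explains Theorems 3 and 4.

## 4. Summary

For $r\ge2$, the conversion exponent $\alpha/r$ is exact for L1MSVM and for algorithms with polynomially many statistical queries. Over $\mathcal P_\theta$, unrestricted methods improve it precisely when $r>r_\theta$.

These are worst-case statements, and the least favorable distribution depends on $n$ and $p$. A fixed distribution may admit a faster rate. Theorem 4 concerns the query model and does not cover every polynomial-time algorithm. We have not determined the dependence on $k$, or the minimax rate of $|e|$ over all of $\mathcal P$ when $r>1+\alpha$. For $r<2$, the exact dependence on $\log p$ and the rate under bounded noise remain open.

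## 5. Appendix: technical proofs

Lemmas 3–5 reduce Theorems 1, 3 and 4 to short calculations, which we give first. Proposition 1 and the lemmas follow. Theorem 2 comes last, since it modifies the proof of Lemma 2.

We use Fano's inequality in the following form, c.f., Duchi and Wainwright (2013). Suppose that $u$ is drawn from a prior, and that a data-dependent set $\mathcal U$ always has prior mass at most $\varepsilon$. Then

$$P(u\in\mathcal U)\le(I+\log2)/\log(1/\varepsilon).\tag{5}$$

Here $I$ is the mutual information between $u$ and the data. It is at most the largest Kullback–Leibler divergence from any fixed reference law.

We also use Khintchine's inequalities and the following consequence of the Paley–Zygmund inequality. If $\Lambda$ is an affine function of independent fair signs, then $E\Lambda^4\le3(E\Lambda^2)^2$, and so

$$P\big(|\Lambda|\ge\tfrac12(E\Lambda^2)^{1/2}\big)\ge3/16.\tag{6}$$

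Let $P_\circ$ be obtained from $P_u$ by replacing $\rho_\theta$ and $g$ with 1, and $q_\pm$ with their means. It does not depend on $u$. Put $L_u=dP_u/dP_\circ-1$ and $g_u=g(S)-1$. Let $J$ be the size of the common support of $u$ and $u'$.

**Lemma 3** *We have $Eg_ug_{u'}\le6J/m$ and*

$$E_\circ L_uL_{u'}\le C\{\delta^{2r-2}J/m+\delta^{2r_\theta-2}(J/m)^{D+1}\}.\tag{7}$$

*The two terms bound the contributions of the balancing and boundary components, respectively.*

**Lemma 4** *Suppose that vectors $\psi_u$ in a Hilbert space satisfy $\langle\psi_u,\psi_{u'}\rangle\le\chi(J)$, with $\chi$ nonnegative and nondecreasing. If $\|\phi\|\le1$, $t>0$, and $j\ge0$ is an integer with $\chi(j)\le t^2/2$, then*

$$\Pi(\langle\phi,\psi_u\rangle\ge t)\le2t^{-2}\chi(m)\binom m{j+1}M^{-j-1}.$$

Call a classifier *accurate for $u$* if $e<c_0\delta^\alpha$ under $P_u$.

**Lemma 5** *There are $c_0,c_1>0$ such that the following hold for large $m$ and $M$.*

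*(i) Each classifier is accurate on a set of $\Pi$-measure at most $M^{-c_1m}$.*

*(ii) For each $v$, the same bound holds for the set of $u$ admitting an accurate $\boldsymbol f\in\mathcal F(p)$ whose scalar function has $W$-coefficients $v$.*

*(iii) If $f$ has constant sign on $\{\gamma t_0\}\times\{\pm\lambda\}^{p-1}$, then $\boldsymbol f$ is not accurate for any $u$.*

Below, $C_*$ is a large constant chosen last. The bounds in which it is displayed have their other constants independent of it.

**Proof of Theorem 1:** The upper bounds are in Proposition 1. Put $\bar r=\min(r,r_\theta)$ and $m=\lceil C_*\tau^{-2/\bar r}\rceil$. Since $m\le2C_*n$ and $p\ge n^{1+\zeta}$, we have $\log M\ge c\log p$ for large $n$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence and using (7),

$$I\le Cnm^{1-\bar r}\le CC_*^{-\bar r}m\log p.$$

By (5) and Lemma 5(i), any estimated classifier is accurate with probability at most $1/2$ once $C_*$ is large. The lower bound follows because $e\ge0$ and $\delta^\alpha\asymp\tau^{\alpha/\bar r}$. The last assertion follows from $\mathcal P_0\subset\mathcal P$ and Proposition 1(i). □

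**Proof of Theorem 3:** Take $\theta=1$ and $m=\lceil C_*\tau^{-2/r}\rceil$. For $y=\pm1$ and $F_c=1+f_c$,

$$V=\Big[\tfrac k2(1-yf)-\tfrac12\sum_{c\ge3}F_c\Big]_++\sum_{c\ge3}[F_c]_+\ \ge\ \tfrac k2[1-yf]_++\tfrac12\mathbb I[yf\le1]\sum_{c\ge3}|F_c|.\tag{8}$$

Replacing $\boldsymbol f$ by the lift of $f$ thus increases neither the loss nor the $L_1$-norm. Hence the scalar function of any solution of (1) minimizes the empirical binary hinge risk subject to $k(4|\beta|+2\|v\|_1)\le s'$.

*Reduction of the data.* On the boundary and tie-breaking components, all coordinates are at most $\lambda$ in absolute value. Every feasible $f$ therefore satisfies $|f-b|\le1/4$ there. A solution with $|b|>1/2$ is inaccurate by Lemma 5(iii). Any other solution minimizes the empirical risk over the compact set $\mathcal C(s')$ of feasible functions with $|b|\le1/2$.

On $\mathcal C(s')$, the hinge loss is linear at all observations from these two components. Consequently, the objective depends on the $N$ boundary observations only through $N$, $\sum Y_i$ and $\Sigma=\sum Y_iZ_i$. Call these statistics, together with the component indicators and all other observations, the *reduced data*.

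With probability tending to one, the sample contains a tie-breaking observation $W_i$. Given everything else, the objective on $\mathcal C(s')$ is a fixed continuous function minus $\langle v,W_i\rangle$. Its minimum is concave in $W_i$, and $-v$ is a supergradient for every minimizer. A finite concave function is differentiable almost everywhere, and $W_i$ has a density. Almost surely, then, all minimizers share one vector $\hat v(s')$, which is a function of the reduced data.

By Lemma 5(ii), the $u$ admitting an accurate solution at some $s'\in\mathcal G$ lie in a set determined by the reduced data. Its prior mass is at most $pM^{-c_1m}\le M^{-c_1m/2}$ for large $C_*$.

*Information in $\Sigma$.* On the boundary component, $YZ$ has density

$$\tfrac12\{\rho(S)+g(S)/4\}+\tfrac12\{\rho(-S)-g(-S)/4\}\ge1/8$$

relative to the uniform law. Indeed, both terms are nonnegative, and one with a nonnegative argument is at least $7/32$. Also $E(YZ)=0$ by (3) and symmetry among the coordinates.

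Fix $N\ge1$, and compare $\Sigma$ with a sum of $N$ uniform sign vectors. Only the $m$ coordinates in the support of $u$ contribute to the divergence. On its support, the mass function $b_N$ of a sum of $N$ fair signs satisfies the standard bounds

$$(2N)^{-1/2}e^{-x^2/N}\le b_N(x)\le(N+1)^{-1/2}.$$

As $E\Sigma_j^2=N$, the cross-entropy of these $m$ coordinates is at most $\frac m2\log(2N)+m$.

Each summand can be drawn from the uniform law with probability $1/8$. Condition on which summands are so drawn, say $N'$ of them, and on the values of the others. Since $E(N'+1)^{-1}\le8/(N+1)$, the entropy of the $m$ coordinates is at least

$$\tfrac m2E\log(N'+1)\ge\tfrac m2\log\{(N+1)/8\}.$$

The divergence is therefore at most $3m$, whatever the value of $N$.

Given $N$, the statistic $\sum Y_i$ takes at most $n+1$ values. With Lemma 3, the information in the reduced data satisfies

$$I\le Cnm^{1-r}+3m+\log(n+1).$$

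Because $\log M\ge c\log p$, the right side of (5) is at most $1/4$ for large $C_*$ and $n$. Adding the probability that there is no tie-breaking observation completes the proof. □

**Proof of Theorem 4:** We follow the correlation method of Feldman et al. (2017). Take $\theta=1$, $m=\lceil C_*(Q/\epsilon^2)^{1/r}\rceil$ and $\zeta'=\zeta/(2+2\zeta)$. Since $r\ge2$, we have $m^2\le4C_*^2p^{1/(1+\zeta)}$. Hence $m/M\le p^{-\zeta'}$ for large $p$.

Let $j=\lceil3Q/\zeta'\rceil$, and let $\chi(J)$ be the right side of (7). Then

$$jm^{-r}\le CC_*^{-r}\epsilon^2,\qquad j/m\le CC_*^{-1}\epsilon^{1/r}.$$

As $D\ge2r$, it follows that $\chi(j)\le\epsilon^2/8$ for large $C_*$.

For a query $\phi$, put $q_\circ=E_\circ\phi$ and $q=E_u\phi$. Then $q-q_\circ=E_\circ(\phi-q_\circ)L_u$, and $\operatorname{Var}_\circ\phi\le q_\circ(1-q_\circ)$. Apply Lemma 4 with $t=\epsilon/2$ to both signs of the normalized query. Outside a set of $u$ of prior mass at most $C\epsilon^{-2}p^{-3Q}\le Cp^{1-3Q}$,

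$$(q-q_\circ)^2\le\tfrac14\epsilon^2q_\circ(1-q_\circ)\le\tfrac14\epsilon^2\{q(1-q)+|q-q_\circ|\}.$$

This inequality makes $q_\circ$ a valid answer.

Let the oracle return $q_\circ$ whenever it is valid. Fix the internal randomness of the algorithm, and consider the run in which every answer is $q_\circ$. By a union bound, this is the actual run except on a set of prior mass at most $Cp^{1-2Q}\le C/p$. Its output does not depend on $u$, so it is accurate with probability at most $M^{-c_1m}$. Averaging over the internal randomness proves the lower bound.

For the converse, $\boldsymbol f^*\in\operatorname{conv}\mathcal D$, as shown in the next proof. The hinge risk is convex in the mixture weights, and each coordinate of a subgradient is the mean of a bounded function. Entropic mirror descent with these coordinates queried gives $e_V\le C(\sqrt{\log p/N}+\epsilon)$ after $N$ steps, c.f., Feldman, Guzmán and Vempala (2017). Take $N=\lceil\epsilon^{-2}\log p\rceil$ and use (2). □

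**Proof of Proposition 1:** (i) Let $\Delta$ be the supremum of $(P-P_n)(V(\boldsymbol f)-V(\boldsymbol f^*))$ over $\boldsymbol f\in\mathcal F(p,s)$ with $d(\boldsymbol f)\le1$, where $P_n$ is the empirical law. On this set, $\|w_c-w_c^*\|_1\le2s$ and $|b_c-b_c^*|\le1+2s$. Symmetrization and contraction (Ledoux and Talagrand 1991), applied class by class, give $E\Delta\le C\tau$. The bounded differences inequality then gives $E\Delta^{\alpha/r}\le C\tau^{\alpha/r}$.

Put $t=\min\{d(\hat{\boldsymbol f}),1\}$. By convexity, the point at distance $t$ on the segment from $\boldsymbol f^*$ to $\hat{\boldsymbol f}$ has empirical risk at most that of $\boldsymbol f^*$. Hence $t^r\le K\Delta$. Since $|e(\hat{\boldsymbol f})|\le Kt^\alpha$, part (i) follows.

(ii) If $b_c^*<-1-s$, raising $b_c^*$ slightly and lowering another intercept would not increase the loss, contrary to (2). The zero-sum constraint thus gives $|b_c^*|\le(k-1)(1+s)$, and so $\boldsymbol f^*\in\operatorname{conv}\mathcal D$. Averaging $N$ independent draws from a representing distribution shows that some member of the sieve has $d\le CN^{-1/2}$. That member has $e\le CN^{-\alpha/2}$.

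The sieve has at most $(2k(p+1))^N$ members. On $\mathcal P_\theta$, the excess 0–1 loss has variance at most $10e^\theta$. By Bernstein's inequality, with probability at least $1-e^{-x}$, every member has empirical excess error within $e/2+C(t^{1/(2-\theta)}+t)$ of $e$, where $t=N\tau^2+x/n$. Since $N\tau^2\le2$,

$$Ee(\tilde{\boldsymbol f}_N)\le C\{N^{-\alpha/2}+(N\tau^2)^{1/(2-\theta)}\}\le C\tau^{\alpha/r_\theta}.\qquad\square$$

**Proof of Lemma 1:** Start from $\mathbb I[|x+t_0|>1]$ and $\operatorname{sign}(x+t_0)\mathbb I[|x+t_0|>1]$. To each, add a polynomial of degree at most $D$ multiplied by $\mathbb I[|x|\le1]$. Then (3) is a linear system with matrix $(ES^{i+j}\mathbb I[|S|\le1])_{0\le i,j\le D}$. By the central limit theorem, this matrix tends to a positive definite one.

The right sides are bounded by $2E|S|^j\mathbb I[S\le1-t_0]\le Ce^{-(t_0-1)^2/4}$, uniformly in $m$. For a large constant $t_0$, both corrections are therefore at most $1/4$ in absolute value. □

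**Proof of Lemma 2:** Let $R(f)=E[1-Yf]_+$. For an affine function $h$, write $\|h\|$ for the Euclidean norm of its coefficients.

*Step 1: Stationarity.* The negative gradient of $R$ at $f_u$ is $EY\mathbb I[Yf_u<1](1,T,W)$. The boundary and tie-breaking components contribute $(B_0,B_1,0)$, by (3). Given $Z$, integration over $\xi$ shows that the margin component contributes

$$(\Gamma_0-B_0,\ \Gamma_1-B_1,\ (\Gamma_0-B_0)Z).$$

In the balancing component, only flipped labels contribute. Given $Z$, they give

$$(q_--q_+,\ -2(q_++q_-),\ (q_--q_+)Z)=-(\Gamma_0,\Gamma_1,\Gamma_0Z).$$

The total has mean zero. Thus $R(f_u+h)-R(f_u)$ is the expectation of the nonnegative remainder

$$[1-Y(f_u+h)]_+-[1-Yf_u]_++Yh\,\mathbb I[Yf_u<1].$$

*Step 2: Growth.* Let $h=\beta T+b+\langle v,W\rangle$ with $\|h\|\le1$, and put $v'=v-\beta u$. On the margin component, set

$$x=Yf_u-1=\xi+Ya,\qquad\Lambda=\beta+Y(b+\langle v',Z\rangle).$$

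Then $Y(f_u+h)-1=(1+\beta)x+\Lambda$. If $x\Lambda<0$ and $|x|\le|\Lambda|/4$, the remainder is at least $|\Lambda|/2$.

We have $E\Lambda^2=\beta^2+b^2+\|v'\|_2^2\ge(4\|h\|/5)^2$. By (6), $|\Lambda|\ge\|h\|/3$ with probability at least $3/16$. On that event, the admissible values of $\xi$ include an interval of length $\|h\|/12$ with endpoint $-Ya$. This interval lies in $[-1/2,1/2]$. Since $r\ge2$, its probability is at least $(\|h\|/12)^{r-1}$. Using convexity for $\|h\|>1$, we obtain

$$R(f_u+h)-R(f_u)\ge c\min(\|h\|,1)^r.\tag{9}$$

*Step 3: Passage to $k$ classes.* On the balancing component, each of the labels $\pm1$ has conditional probability at least $1/100$, and one of them satisfies $yf\le1$. By (8), (9) and Khintchine's inequality, the hinge risk of $\boldsymbol f$ exceeds that of the lift of $f_u$ by at least

$$c\min(\|f-f_u\|,1)^r+c\sum_{c\ge3}\|F_c\|.$$

Hence the lift is $\boldsymbol f^*$, and its $L_1$-norm is at most $5k$.

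Moreover, $d(\boldsymbol f)\asymp\|f-f_u\|+\sum_{c\ge3}\|F_c\|$. The lower bound comes from the balancing component. The upper bound holds because, on each component, the law of $W$ is at most $5/4$ times a product of symmetric laws on $[-1,1]$. This proves the first part of (2).

*Step 4: Misclassification.* Put $\mu=E(Y|X)$. By construction $\mu f_u\ge0$, and $|\mu|\ge3/20$ almost surely when $\theta=1$. So $\boldsymbol f^*$ gives a Bayes rule, with bounded noise when $\theta=1$.

Let $\Delta=\max_c|f_c-f_c^*|$. Exchanging classes 1 and 2 requires $\Delta\ge|f_u|$, and predicting another class requires $\Delta\ge1/2$. The conditional excess error is therefore at most

$$(|\mu||f_u|^{-\alpha}+2^\alpha)\Delta^\alpha,$$

where the first term is read as zero if $\mu=0$. For each component, its mass times the supremum of $|\mu||f_u|^{-\alpha}$ is at most $4^\alpha$. On each component, Khintchine's inequality gives $E\Delta^\alpha\le Cd(\boldsymbol f)^\alpha$. The second part of (2) follows. All constants in this proof depend only on $k,r,\alpha$. □

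**Proof of Lemma 3:** Let $\psi$ be a symmetric function of $m$ signs with Fourier weight $\omega_l$ at level $l$. Let $\psi_u$ be $\psi$ evaluated on the support of $u$. If $\omega_l=0$ for $l<i$, then

$$E\psi_u\psi_{u'}=\sum_l\omega_l\binom Jl\Big/\binom ml\le(J/m)^iE\psi^2.\tag{10}$$

On the cube, the elementary symmetric polynomial of degree $l$ is a polynomial of degree $l$ in $S$. By (3), inequality (10) thus applies with $i=D+1$ to linear combinations of $\rho-1$ and $g-1$. As $|g-1|\le9/4$, the first claim follows.

Only the boundary and balancing components differ between $P_u$ and $P_\circ$. On the boundary component, for each $y$,

$$L_u=\frac{\rho_\theta(S)-1+y\kappa(g(S)-1)/4}{1+y\kappa/4}.$$

Its contribution to $E_\circ L_u^2$ is at most $C\delta^{2\alpha}$ if $\theta=0$, and at most $C\delta^\alpha$ if $\theta=1$. On the balancing component, for each $(T,Y)$, $L_u$ is a bounded constant multiple of $q_\pm-Eq_\pm$. By (4), the variance of $q_\pm$ is at most $CE|a|^{2r-2}\le C\delta^{2r-2}$. Apply (10) with $i=D+1$ and $i=1$, respectively. □

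**Proof of Lemma 4:** Let $\mathcal U$ be the set in question, and assume $\Pi(\mathcal U)>0$. For fixed $u$ and $u'\sim\Pi$, the overlap $J$ is binomial with parameters $m$ and $1/M$. Hence

$$t^2\le\|E(\psi_u\mid u\in\mathcal U)\|^2\le\chi(j)+\chi(m)P(J>j)/\Pi(\mathcal U).$$

Finally, $P(J>j)\le\binom m{j+1}M^{-j-1}$. □

**Proof of Lemma 5:** By the central limit theorem, there is $\eta>0$ such that, for all large $m$,

$$E|g(S)|-1=2E[-g(S)]_+\ge3\eta.$$

Let $\phi(z)\in\{\pm1\}$ agree with the classifier at $(\gamma t_0,\lambda z)$ whenever it predicts class 1 or 2. Other predictions are always wrong, so the boundary component gives

$$e\ge\tfrac18\pi\kappa E(|g|-\phi g)\ge\tfrac18\pi\kappa(3\eta-E\phi g_u).$$

Define $c_0$ by $c_0\delta^\alpha=\pi\kappa\eta/8$. Accuracy then requires $E\phi g_u>2\eta$. This proves (iii), since $Eg_u=0$.

Lemmas 3 and 4, with $j=\lfloor\eta^2m/12\rfloor$, give

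$$\Pi(E\phi g_u\ge\eta)\le12\eta^{-2}2^mM^{-\eta^2m/12}.\tag{11}$$

This proves (i).

For (ii), take $\phi=\operatorname{sign}f$ with $\operatorname{sign}0=1$. For fixed $v$, these functions are thresholds of $\langle v,z\rangle$ and are pointwise ordered. They can therefore be covered by $1+6/\eta$ of their members at $L_1$-distance $\eta/3$. As $|g_u|<3$, accuracy forces one of these members to have correlation at least $\eta$ with $g_u$. Apply (11) and a union bound. □

The proof of Theorem 2 needs many candidate functions that share their margin points. The next lemma, an inequality of the type introduced by Kashin (1977), supplies these points.

**Lemma 6** *Let $m$ be a large power of two, $H$ an $m\times m$ Hadamard matrix, and $m'=\lfloor m/(50\log m)\rfloor$. There is an $m'\times m$ sign matrix $A$ with operator norm at most $C\sqrt m$ such that, for all $v$,*

$$\|v\|_2\le C\{\|Av\|_1/m'+(\log m)\|Hv\|_1/m\}.$$

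**Proof:** Take independent uniform sign vectors $A_i$ as rows, and note that $\langle A_i,v\rangle=\langle HA_i,Hv\rangle/m$. Symmetrization and contraction give

$$E\sup_{\|Hv\|_1\le1}\Big(E|\langle A_1,v\rangle|-\frac{\|Av\|_1}{m'}\Big)\le\frac2{mm'}E\Big\|\sum_iHA_i\Big\|_\infty\le C\sqrt{\frac{\log m}{mm'}}\le\frac{C\log m}m.$$

Also $E|\langle A_1,v\rangle|\ge c\|v\|_2$, and the expected operator norm of $A$ is at most $C\sqrt m$. Markov's inequality yields one matrix with both properties. □

**Proof of Theorem 2:** Put $\bar r=\min(r,r_0)$, and let $m$ be the least power of two above $C_*(n\log^2n)^{1/\bar r}$. Use $m$ coordinates of $W$, set the others to zero, and ignore their coefficients. First let $1<r<2$, with $a_0$ and $\delta=a_0/\sqrt m$ as before.

*The parameters.* For $\sigma\in\{\pm1\}^m$, put $u=\delta H^T\sigma/m$. Then $Hu=\delta\sigma$, $\|u\|_2=\delta$ and $\|u\|_1\le a_0$. The vector $Au$ takes at most $(2m^2+1)^{m'}\le e^{m/16}$ values. Hence it is constant on some set $U$ of at least $2^me^{-m/16}$ such vectors. Take the uniform prior on $U$.

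*The distributions.* Keep the margin and balancing components, and drop the tie-breaking component. Give the boundary component mass $2^{-8}$, with $W=Z$, an independent $T$ uniform on $[-4\delta,4\delta]$, and $E(Y|X)=\operatorname{sign}(f_u)|f_u|^\alpha$.

Add three components whose labels are uniform over all $k$ classes, so that they contribute nothing to $e$. Let $\eta,\eta'$ be independent fair signs, $\omega=\delta^{r-1}\log m$ and $\omega_0=2^{-10}$. For large $n$, $\omega\le\omega_0$.

- (a) Mass $\omega$: $W$ is a uniform row of $A$ with a random sign, and $T=\eta-\langle u,W\rangle$.
- (b) Mass $\omega$: $W$ is a uniform row of $H$ with a random sign, and $T=\eta+\delta\eta'$.
- (c) Mass $\omega_0$: $W$ is as in (b), and $T=\pm2$ with $E(\operatorname{sign}T|W)=-\omega\operatorname{sign}\langle u,W\rangle/(4\omega_0)$.

The laws of (a) and (b) are the same for all $u\in U$. Yet, for every $u\in U$, all of (a) and half of (b) lie exactly on the margin $|f_u|=1$.

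*Verification of (2).* On these three components, the conditional loss is

$$\tfrac{k-1}k\sum_c[F_c]_+\ge(k-1)\ell(f),\qquad\ell(f)=1+\tfrac12[|f|-1]_+,$$

with equality for lifts. We therefore let them enter $R$ through the loss $2(k-1)\ell(f)/k$. Choose the subgradients $\ell'(\pm1)=\pm1/4$.

The conditional mean $E(\ell'(f_u)|W)$ is zero on (a) and equals $\frac18\operatorname{sign}\langle u,W\rangle$ on (b). Component (c) cancels the latter. The means of $T\ell'(f_u)$ on the three components are $1/4$, $(2+\delta)/8$ and 1. Their total negative subgradient is thus $(0,-B,0)$, where $B$ is a constant in $[0,2^{-8}]$.

In (4), now let $(B_0,B_1)$ be $2^{-8}E(Y(1,T)|Z)-(0,B)$, with the expectation taken on the boundary component. Again $|B_0|,|B_1|\le2^{-7}$. The calculation in Step 1 of Lemma 2 shows that zero is a subgradient of $R$ at $f_u$.

For $\delta\le\|h\|\le1$, repeat Step 2 on the event $\{|\Lambda|\ge\|h\|/3,\ |a|\le4\delta\}$, which has probability at least $1/8$. The interval for $\xi$ lies within $5\|h\|$ of zero, where the density is at least $c\|h\|^{r-2}$. This gives (9) for $\|h\|\ge\delta$.

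For $\|h\|<\delta$, use the points of (a) and (b) with $f_u=\eta$. There $h=\beta\eta+b+\langle v',W\rangle$, and the remainder of $\ell$ is at least $|h|/4$. By symmetry of $\eta$ and $W$, and by Lemma 6,

$$R(f_u+h)-R(f_u)\ge c\omega\Big(|\beta|+|b|+\frac{\|Av'\|_1}{m'}+\frac{\|Hv'\|_1}m\Big)\ge c\delta^{r-1}\|h\|\ge c\|h\|^r.$$

Thus (9) holds for all $h$.

Components (b) and (c) add at most $C\|h\|^2$ to $Eh^2$. Component (a) adds at most $C\omega(m/m')\|h\|^2\le C\|h\|^2$. Steps 3 and 4 therefore apply, with Step 4 needed only for the components having labels $\pm1$. Hence $P_u\in\mathcal P_0$.

*Information.* Reveal the component of each observation, which can only increase the information. As a reference law, use fair labels on the boundary component and a fair sign of $T$ on (c). On the balancing component, use the values of $q_\pm$ at $a=0$ and $(B_0,B_1)=(0,-B)$. The $\chi^2$-divergence is at most $C(\delta^{2\alpha}+\delta^{2r-2}+\omega^2)$. Consequently,

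$$I\le Cnm^{1-\bar r}\log^2m\le CC_*^{-\bar r}m.\tag{12}$$

*Separation.* Suppose $\|u-u'\|_2\ge\delta$, and put $a'=\langle u',Z\rangle$. By (6) and Chebyshev's inequality, with probability at least $1/16$ we have $|a-a'|\ge\delta/2$ and $|a|,|a'|\le4\delta$. On the boundary component, $-T$ then falls in the middle third of the interval between $a$ and $a'$ with probability at least $1/48$. There $f_u$ and $f_{u'}$ have opposite signs and absolute values at least $\delta/6$. So the excess errors of any classifier under $P_u$ and $P_{u'}$ sum to at least $2c_2\delta^\alpha$, for a constant $c_2>0$.

If $\|u-u'\|_2<\delta$, then $\sigma$ and $\sigma'$ differ in fewer than $m/4$ places. By Hoeffding's inequality, a given classifier therefore has $e<c_2\delta^\alpha$ for at most $2^me^{-m/8}$ parameters. These have prior mass at most $e^{-m/16}$. By (5) and (12), the minimax risk is at least $c\delta^\alpha$, which is the stated bound.

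*The case $r=1$.* Use exponent 2 in the margin component, in the choice of $a_0$, and in (4). Omit (b) and (c), and let $U$ contain all $2^m$ vectors. Give (a) mass $\omega_0$, with $W=Z$. Stationarity is arranged as above. By Khintchine's inequality, (a) alone gives $R(f_u+h)-R(f_u)\ge c\|h\|$, so again $P_u\in\mathcal P_0$.

On (a), $T$ lies in a fixed set of at most $2(2m^2+1)$ values. Taking it uniform on that set under the reference law gives $I\le Cn\log m$. Thus (12) holds with $\bar r=1$, and the separation argument is unchanged. □
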